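\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{$\epsilon$-rank and the Limits of First-Layer Pre-training:\\
Asymptotic Bounds and Optimal Sampling for Wide Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\epsilon$-rank of a hidden layer is the number of eigenvalues of its Gram matrix that exceed $\epsilon$. Yang, Zhao and Zhu raise it before training by a uniform distribution initialization (UDI) of the hyperplanes in the first layer. We study how far this strategy can be improved for tanh networks of large width $n$, on a bounded domain of fixed dimension $d\ge2$, when $n^{-1/d}\ll\epsilon\ll n$. Whatever its weights, the first layer has $\epsilon$-rank at most $(d+1+o(1))c_*(n/\epsilon)^{d/(d+1)}$, where $c_*$ is given explicitly by the hyperplane sections of the domain. A suitable layer asymptotically attains a fraction $\kappa_d>1/4$ of this bound, and $\kappa_d\to1$ as $d\to\infty$. For steep neurons with independent hyperplanes of bounded density, followed by a fixed number of Gaussian layers, we find the exact leading term of the initial $\epsilon$-rank in every hidden layer. The best density is unique. On convex planar domains and on ellipsoids it is sampled by passing a hyperplane through $d$ random points, and on every convex domain this rule is within an absolute factor of the best density. UDI loses a factor of at least $\sqrt d/3$. On the cube, the largest possible gain over UDI in the first layer is of order $d^{3/2}$.
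\end{abstract}

\section{Introduction}

A neural network expresses its output in a system of functions that it builds itself. As in a Galerkin method, the usefulness of this system depends on how many of its members are independent at the working precision. Yang, Zhao and Zhu \cite{YZZ} measure this number by the $\epsilon$-rank, and they observe that the loss tends to fall when the $\epsilon$-rank rises. They therefore propose to make it large before training begins, by redesigning the first hidden layer alone.

The spectrum of neuron functions has been approached from several directions. Zhang et al.\ \cite{ZZZZ} obtain decay rates for the Gram matrices of shallow ReLU networks. Liu, Mao and Xu \cite{LMX} find the order of every eigenvalue for quasi-uniform ReLU$^k$ neurons on a sphere. Siegel and Xu \cite{SX} determine the order of the Kolmogorov widths of Heaviside and ReLU$^k$ neurons, and Wu and Long \cite{WL} relate such widths to sums of eigenvalues. At infinite width, eigenvalue asymptotics for kernels with a singularity on the diagonal go back to Birman and Solomyak \cite{BS}, and Bietti and Bach \cite{BB} show that depth does not change the decay exponent of ReLU kernels on the sphere. The exponent that appears below for one layer is thus already implicit in the literature, in particular in \cite{SX}. The initializations that we compare all share this exponent, so the comparison depends on the leading constant.

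We consider the multilayer perceptron
\begin{equation}\label{eq:net}
y_0=x,\qquad y_{l+1}=\tanh(W_ly_l+b_l)\quad(0\le l<L),\qquad u=\beta\cdot y_L,
\end{equation}
with $x\in\Omega\subset\R^d$ and $y_l\in\R^n$ for $l\ge1$. Let $M_l$ be the Gram matrix in $L^2(\Omega)$ of the \textbf{neuron functions} $y_{l,1},\dots,y_{l,n}$. Its \textbf{$\epsilon$-rank} $r_\epsilon(M_l)$ is the number of its eigenvalues above $\epsilon$. A first-layer neuron with nonzero weights has the form
\begin{equation}\label{eq:neuron}
\tanh\bigl(\gamma(a\cdot x-b)\bigr),\qquad |a|=1,
\end{equation}
with slope $\gamma$ and hyperplane $\{a\cdot x=b\}$. The uniform distribution initialization (UDI) of \cite{YZZ}, which builds on \cite{ZBJZ}, draws the hyperplanes uniformly among those that meet a ball $B(0,R)\supset\Omega$. It is meant to produce an $\epsilon$-rank of order $n$. Tang et al.\ \cite{TYZZ} develop it further and recommend slopes of order $n^{1/d}$.

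We ask how large any first layer can make the $\epsilon$-rank, and how close UDI comes. Let $A(a,b)$ be the $(d-1)$-dimensional volume of $\Omega\cap\{a\cdot x=b\}$, and put
\begin{equation}\label{eq:cstar}
s=\frac d{d+1},\qquad
c_*=\frac1d\Bigl(\frac2{\pi^2}\Bigr)^{s}
\Bigl(\int_{\Sph\times\R}A(a,b)^{d+1}\dd a\dd b\Bigr)^{1/(d+1)} .
\end{equation}
For fixed $\Omega$ and $n^{-1/d}\ll\epsilon\ll n$, a range that includes every fixed tolerance, the answer for the first layer is as follows.

\medskip
\textit{\textbf{Limit of pre-training}: In units of $c_*(n/\epsilon)^s$, and as $n\to\infty$, the largest possible $\epsilon$-rank lies between $\kappa_d(d+1)$ and $d+1$, where $\kappa_d=1-O(d^{-1}\log d)$. The best density for independent sampling of steep neurons gives exactly $1$, and UDI gives at most $3/\sqrt d$.}
\medskip

Our contributions are the following.
\begin{itemize}
\item[1.] \textbf{The largest $\epsilon$-rank of a first layer}

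We prove the upper bound for arbitrary weights (Theorem \ref{thm:ceiling}) and construct layers that nearly attain it (Theorem \ref{thm:select}). The same argument locates the largest $\epsilon$ for which $n$ neurons can be $\epsilon$-linearly independent. At a fixed tolerance, no hidden layer has $\epsilon$-rank of order $n$ as long as the product of the norms of the later weight matrices stays bounded (Theorem \ref{thm:depth}).

\item[2.] \textbf{An exact asymptotic law in every hidden layer}

For steep neurons sampled from a bounded density, followed by Gaussian layers, we compute the leading term of $r_\epsilon(M_l)$ at initialization for each fixed $l$ (Theorem \ref{thm:law}). The width and the tolerance may vary together. Depth enters through one scalar factor, so the density that is best for the first layer is also best for the terminal layer.

\item[3.] \textbf{The optimal sampling rule}

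The best density is proportional to $A^{d+1}$. The hyperplane through $d$ uniform points of $\Omega$ has exactly this density on convex planar domains and on ellipsoids. On other convex domains it loses at most an absolute factor (Theorem \ref{thm:sampling}). Data points have been used to sample weights before, notably in \cite{Bol}, where the weight vector is parallel to the difference of two points. In our rule the points lie on the hyperplane.
\end{itemize}

Section \ref{sec:pre} fixes notation and introduces an averaged $\epsilon$-rank. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:law} proves the asymptotic law. Section \ref{sec:strategy} gives the improved strategies with two examples. We close with the scope of the results.

\section{$\epsilon$-rank and Hyperplane Sections}\label{sec:pre}

\subsection{Preliminary}

Throughout, $d\ge2$, and a domain is a nonempty bounded open set whose boundary has measure zero. The domain is fixed in all limits. We write $\alpha\ll\alpha'$ for $\alpha/\alpha'\to0$. Constants $C$ never depend on $n$, $\epsilon$, $\gamma$ or a mesh size. We complexify $L^2$ when convenient, which changes no eigenvalues, and we use $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\dd x$.

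For $0<\ell\le1$, at most $C\ell^{-d}$ open cubes $Q$ of the grid of side $\ell$ meet $\Omega$. Their centers are denoted by $x_Q$. Let $\Pi_\ell$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are constant on each $\Omega\cap Q$.

\begin{definition}
For a positive trace-class operator $T$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and for $t>0$, the \textbf{$t$-rank} and the \textbf{averaged $t$-rank} are
\[
r_t(T)=\#\{j:\lambda_j>t\},\qquad
\bar r_t(T)=\frac1t\int_0^tr_{t'}(T)\dd t'=\sum_j\min\{1,\lambda_j/t\}.
\]
\end{definition}

Clearly $r_t\le\bar r_t$. Write $(g\otimes g)f=\langle f,g\rangle g$, and let $T[g]=\E\,g\otimes g$ for a random function $g$. The matrix $M_l/n$ has the same nonzero eigenvalues as $T_l=\frac1n\sum_jy_{l,j}\otimes y_{l,j}$. With the notation
\[
\delta=\epsilon/n,\qquad N=\delta^{-1/(d+1)},
\]
we have $r_\epsilon(M_l)=r_\delta(T_l)$ and $(n/\epsilon)^s=\delta^{-s}=N^d$.

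Let $\cP=\Sph\times\R$ carry the product of surface measure and Lebesgue measure. Put $H_{a,b}=\{a\cdot x=b\}$ and $h_{a,b}(x)=\sgn(a\cdot x-b)$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_\cP A\,F=\int_\Omega\int_{\Sph}F(a,a\cdot x)\dd a\dd x .
\end{equation}
For a finite measure $\mu$ on $\cP$, set $T_\mu=\int h_{a,b}\otimes h_{a,b}\dd\mu$, acting on $L^2(\Omega)$. A function on $\cP$ is called even if it is invariant under $(a,b)\mapsto(-a,-b)$.

\begin{definition}
A \textbf{hyperplane density} is an even probability density $\rho$ on $\cP$. Its \textbf{rank constant} is
\[
c(\rho)=\frac1d\Bigl(\frac2{\pi^2}\Bigr)^s\int_\cP A\,\rho^s .
\]
\end{definition}

Evenness is only a normalization, because $(a,b)\mapsto(-a,-b)$ just changes the sign of a neuron. Up to such signs, UDI samples from the uniform density $\rho_{\rm UDI}$ on $\Sph\times[-R,R]$. H\"older's inequality gives
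\begin{equation}\label{eq:holder}
c(\rho)\le c_*,\quad\text{with equality if and only if}\quad
\rho=\rho_*:=\frac{A^{d+1}}{\int_\cP A^{d+1}}\quad\text{a.e.}
\end{equation}

\subsection{The Averaged $\epsilon$-rank}

We work with $\bar r_t$ because it has a variational description, and we return to $r_t$ at the end of each argument.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(i)] $\bar r_t(T)=\min_{0\le P\le I}\{\tr P+t^{-1}\tr((I-P)T)\}$.
\item[(ii)] $\bar r_t$ is monotone and subadditive in $T$. Compressing $T$ to a closed subspace does not increase $\bar r_t$, and lowers it by at most the codimension.
\item[(iii)] $\bar r_t(T[g+e])^{1/2}\le\bar r_t(T[g])^{1/2}+\bar r_t(T[e])^{1/2}$.
\item[(iv)] Let $T^{(n)}$ be random operators and $\delta_n>0$. If $(t\delta_n)^s\bar r_{t\delta_n}(T^{(n)})\to(d+1)c$ in probability for each fixed $t>0$, then $\delta_n^sr_{\delta_n}(T^{(n)})\to c$ in probability.
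\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $p_j\in[0,1]$ be the diagonal entries of $P$ in an eigenbasis of $T$. Then $p_j+(1-p_j)\lambda_j/t\ge\min\{1,\lambda_j/t\}$, with equality for the spectral projection onto the eigenvalues above $t$.

(ii) Monotonicity follows from (i). For subadditivity, take $P$ to be the projection onto the sum of the two optimal ranges. The statement about compressions follows from the interlacing of eigenvalues.

(iii) We have $T[g+e]\le(1+\eta)T[g]+(1+\eta^{-1})T[e]$ for $\eta>0$, and $\bar r_t(\alpha T)\le\alpha\bar r_t(T)$ for $\alpha\ge1$. Apply (ii) and optimize $\eta$.

(iv) The function $t\bar r_t$ is a primitive of the nonincreasing function $r_t$. Hence $(t\bar r_{t\delta}-\bar r_\delta)/(t-1)$ is at most $r_\delta$ for $t>1$ and at least $r_\delta$ for $t<1$. After multiplication by $\delta^s$, this quotient converges to $(d+1)c\,(t^{1-s}-1)/(t-1)$, which tends to $c$ as $t\to1$.
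\end{proof}

\section{Theoretical Limit of the $\epsilon$-rank}\label{sec:upper}

\subsection{Necessary Condition at Any Depth}

We begin with an elementary bound. It holds for all parameters, and therefore also during training.

\begin{theorem}\label{thm:depth}
In \eqref{eq:net}, let $\gamma$ be the largest Euclidean norm of a row of $W_0$. Let $K=\prod_{k=1}^{l-1}\|W_k\|_2$, with $K=1$ for $l=1$. Then, with $C$ depending only on $\Omega$,
\[
r_\epsilon(M_l)\le\bar r_\epsilon(M_l)\le
C+C\min\Bigl\{\Bigl(\frac{K^2n}{\epsilon}\Bigr)^{\frac d{d+1}},\
\Bigl(\frac{K^2n\gamma}{\epsilon}\Bigr)^{\frac d{d+2}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
A first-layer neuron is $\phi(x)=F(a\cdot x)$ with $|a|=1$, $|F|\le1$ and $0\le F'\le\gamma$. Put $G(t)=F(t+\sqrt d\,\ell)-F(t-\sqrt d\,\ell)$. Then $|\phi(x)-\phi(x_Q)|\le G(a\cdot x)$ for $x\in Q$. Moreover $\int_\R G\le4\sqrt d\,\ell$ and $G\le C\min\{1,\gamma\ell\}$. Since $A$ is bounded,
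\begin{equation}\label{eq:cubes}
\sum_Q\int_{\Omega\cap Q}|\phi(x)-\phi(x_Q)|^2\dd x\le C\ell\min\{1,\gamma\ell\}.
\end{equation}
As $\tanh$ is $1$-Lipschitz, $|y_l(x)-y_l(x_Q)|\le K|y_1(x)-y_1(x_Q)|$. Lemma \ref{lem:tools}(i) with $P=\Pi_\ell$ gives
\[
\bar r_\epsilon(M_l)\le C\ell^{-d}+C\frac{K^2n}\epsilon\,\ell\min\{1,\gamma\ell\}.
\]
Choose $\ell=\min\{1,(K^2n/\epsilon)^{-1/(d+1)}\}$ or $\ell=\min\{1,(K^2n\gamma/\epsilon)^{-1/(d+2)}\}$.
\end{proof}

\begin{remark}
Suppose that $K$ is bounded. An $\epsilon$-rank of order $n$ then requires $\epsilon=O(n^{-1/d})$. When $\epsilon$ is of order $n^{-1/d}$, it also requires slopes of order at least $n^{1/d}$, which is the scale recommended in \cite{TYZZ}.
\end{remark}

\begin{remark}
A bound on $\bar r_\epsilon$ is also a lower bound on the loss. Freeze the hidden layers and run gradient flow on $\|u-f\|^2$ from $\beta=0$. The loss at time $t$ is $\langle e^{-4tnT_L}f,f\rangle$. Since $1-e^{-z}\le\min\{1,z\}$, its mean over any $m$ orthonormal targets is at least $1-\bar r_{1/(4t)}(M_L)/m$.
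\end{remark}

\subsection{The Leading Constant for the First Layer}

To obtain the constant, we replace $\Pi_\ell$ by a low-pass filter whose bandwidth depends on position and direction. The filter is built from coherent states, a standard device of semiclassical analysis \cite[Chapter 12]{LL}.

\begin{lemma}\label{lem:filter}
Let $\omega\in C_c^\infty(\R^d)$ satisfy $1_\Omega\le\omega\le1$, and put $A_\omega(a,b)=\int_{H_{a,b}}\omega^2$. Let $B:\cP\to(0,\infty)$ be continuous and even. As $\delta\to0$, uniformly over all probability measures $\mu$ on $\cP$,
\[
\delta^s\bar r_\delta(T_\mu)\le
\frac1d\int_{\supp\omega}\int_{\Sph}B(a,a\cdot x)^d\dd a\dd x
+\frac2{\pi^2}\int_\cP\frac{A_\omega}B\dd\mu+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and a real $\psi\in C_c^\infty(B(0,\eta))$ with $\|\psi\|=1$. The functions $\psi_{z,\xi}(x)=\psi(x-z)e^{2\pi i\xi\cdot x}$ satisfy $\iint\psi_{z,\xi}\otimes\psi_{z,\xi}\dd\xi\dd z=I$ on $L^2(\R^d)$, by Plancherel's theorem. Let $V$ be the $\eta$-neighborhood of $\supp\omega$, write $\xi^\circ=\xi/|\xi|$, and define
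\[
E_z=\{\xi:|\xi|\le NB(\xi^\circ,\xi^\circ\cdot z)\},\qquad
P=\int_V\int_{E_z}\psi_{z,\xi}\otimes\psi_{z,\xi}\dd\xi\dd z .
\]
Then $0\le P\le I$ and
\begin{equation}\label{eq:traceP}
\tr P=\frac{N^d}d\int_V\int_{\Sph}B(a,a\cdot z)^d\dd a\dd z .
\end{equation}
Let $h=h_{a,b}$ and $u_z=\omega\,\psi(\cdot-z)$. Since $u_z=0$ for $z\notin V$,
\begin{equation}\label{eq:high}
\langle(I-P)\omega h,\omega h\rangle=\int_V\int_{\R^d\setminus E_z}|\widehat{u_zh}(\xi)|^2\dd\xi\dd z .
\end{equation}

The following estimates are uniform in $z\in V$ and $(a,b)\in\cP$. Write $\xi=\tau a+\zeta$ with $\zeta\perp a$. Let $\tilde u_z(t,\zeta)$ be the Fourier transform of $x'\mapsto u_z(ta+x')$ on $a^\perp$. It is supported in a fixed interval of $t$, and it is $O((1+|\zeta|)^{-d-1})$ together with its first two $t$-derivatives. We have
\[
\widehat{u_zh}(\xi)=\int_\R\sgn(t-b)\,\tilde u_z(t,\zeta)e^{-2\pi i\tau t}\dd t .
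\]
By Plancherel's theorem in $t$, the region $|\zeta|>\sqrt N$ contributes $o(1/N)$ to the inner integral in \eqref{eq:high}. Two integrations by parts give
\[
|\widehat{u_zh}(\xi)|=\frac{|\tilde u_z(b,\zeta)|}{\pi|\tau|}+O\bigl(\tau^{-2}(1+|\zeta|)^{-d-1}\bigr).
\]
If $|\zeta|\le\sqrt N$ and $\xi\notin E_z$, then $|\xi|\ge N/C$, so $\xi^\circ=\pm a+O(N^{-1/2})$. Since $B$ is continuous and even, it follows that $|\tau|\ge(1-o(1))NB(a,a\cdot z)$. Integrating in $\tau$ and using Plancherel's theorem in $\zeta$, we bound the inner integral in \eqref{eq:high} by
\[
\frac{2}{\pi^2NB(a,a\cdot z)}\int_{H_{a,b}}u_z^2+o(1/N).
\]
The integral over $H_{a,b}$ vanishes unless $|a\cdot z-b|\le\eta$, and its integral in $z$ is $A_\omega(a,b)$. Thus
\begin{equation}\label{eq:tail}
\langle(I-P)\omega h,\omega h\rangle\le
\frac1N\Bigl(\frac{2A_\omega(a,b)}{\pi^2B(a,b)}+\theta(\eta)+o(1)\Bigr),
\end{equation}
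where $\theta(\eta)\to0$ as $\eta\to0$, by the uniform continuity of $1/B$ on compact sets.

The operator $T_\mu$ is the compression of $\int\omega h\otimes\omega h\dd\mu$ to $L^2(\Omega)$. Apply Lemma \ref{lem:tools}(i) and (ii) with \eqref{eq:traceP}, \eqref{eq:tail} and $1/(\delta N)=N^d$. Then let $\delta\to0$, followed by $\eta\to0$.
\end{proof}

Taking $B$ proportional to the section volume makes every hyperplane cost the same, and the dependence on $\mu$ disappears.

\begin{theorem}\label{thm:ceiling}
As $\delta\to0$, we have $\bar r_\delta(T_\mu)\le(d+1+o(1))c_*\delta^{-s}$ uniformly over all probability measures $\mu$. Consequently, as $n/\epsilon\to\infty$, uniformly over all $W_0$ and $b_0$,
\[
r_\epsilon(M_1)\le\bar r_\epsilon(M_1)\le(d+1+o(1))\,c_*\Bigl(\frac n\epsilon\Bigr)^{s}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:filter} with $B=t(A_\omega+\eta)$, where $t,\eta>0$. The second term is at most $2/(\pi^2t)$. Let $\eta\to0$, and let $\supp\omega$ shrink to $\overline\Omega$. By \eqref{eq:fubini}, dominated convergence and $|\partial\Omega|=0$, the first term tends to $t^dd^{-1}\int A^{d+1}$. The choice $t^{d+1}=2/(\pi^2\int A^{d+1})$ makes the sum equal to $(d+1)c_*$.

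Every first-layer neuron is an average of the functions $h_{a,b}$, because
\[
\tanh(\gamma(a\cdot x-b))=\int_\R h_{a,b'}(x)\,\frac\gamma2\tanh'(\gamma(b'-b))\dd b' .
\]
A constant neuron is an average of $\pm1$, which are of the form $h_{a,b}$ on $\Omega$. Jensen's inequality therefore gives $T_1\le T_\mu$ for some probability measure $\mu$.
\end{proof}

\section{An Asymptotic Law for Random Pre-training}\label{sec:law}

\subsection{Infinite Width}

For smooth $\rho$, the next theorem is a Weyl law of the type studied in \cite{BS}. We give a direct proof that covers all densities, since $\rho_*$ need not be smooth.

\begin{theorem}\label{thm:weyl}
For every hyperplane density $\rho$, as $\delta\to0$,
\[
\delta^s\bar r_\delta(T_\rho)\to(d+1)c(\rho),\qquad \delta^sr_\delta(T_\rho)\to c(\rho).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tools}(iv), it suffices to prove the first limit. For two densities, $T_\rho\le T_{\rho'}+T_{|\rho-\rho'|}$. Subadditivity and Theorem \ref{thm:ceiling} give
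\[
\limsup_{\delta\to0}\delta^s|\bar r_\delta(T_\rho)-\bar r_\delta(T_{\rho'})|\le(d+1)c_*\|\rho-\rho'\|_{L^1}^s .
\]
Also $|c(\rho)-c(\rho')|\le c_*\|\rho-\rho'\|_{L^1}^s$ by H\"older's inequality. We may therefore assume that $\rho$ is continuous and positive.

For the upper bound, use Lemma \ref{lem:filter} with $B^{d+1}=2\rho/\pi^2$ and let $\supp\omega$ shrink to $\overline\Omega$. The two terms tend to $c(\rho)$ and $d\,c(\rho)$.

For the lower bound it is enough to show that
\begin{equation}\label{eq:lower}
\liminf_{\delta\to0}\delta^sr_\delta(T_\rho)\ge c(\rho),
\end{equation}
because Fatou's lemma and $\int_0^1t^{-s}\dd t=d+1$ then give the bound for $\bar r_\delta$.

\emph{Step 1: Fourier representation.} Put $Sf(a,b)=\int fh_{a,b}$, so that $\langle T_\rho f,f\rangle=\|\sqrt\rho\,Sf\|^2_{L^2(\cP)}$. Let $f\in C_c^\infty(Q)$ have mean zero, where $Q\subset\Omega$ is a cube. Then $Sf(a,b)=0$ unless $H_{a,b}$ meets $Q$. Since $\partial_bSf=-2\int_{H_{a,b}}f$, the Fourier transform of $Sf$ in $b$ is $i\hat f(\tau a)/(\pi\tau)$. Define $J:L^2(\R^d)\to L^2(\cP)$ by letting the Fourier transform of $Jf$ in $b$ be
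\[
2^{-1/2}\,i\,\sgn(\tau)|\tau|^{(d-1)/2}\hat f(\tau a).
\]
Polar coordinates show that $J$ is an isometry. For $f$ as above, $Sf=Jp(D)f$, where $p(D)$ is the Fourier multiplier with symbol $p(\xi)=\frac{\sqrt2}\pi|\xi|^{-(d+1)/2}$.

\emph{Step 2: test functions.} Fix $\eta,\ell\in(0,1)$. Consider pairs $\alpha=(Q,\xi)$, where $Q\subset\Omega$ is a grid cube of side $\ell$, $\xi\in\ell^{-1}\mathbb Z^d$ and $|\xi|\ge\sqrt N$. The functions $e_\alpha=\ell^{-d/2}1_Qe^{2\pi i\xi\cdot x}$ are orthonormal. Put
\[
\sigma_\alpha=\rho(\xi^\circ,\xi^\circ\cdot x_Q)\,p(\xi)^2 .
\]
Choose $\psi_Q\in C_c^\infty(Q)$ with $0\le\psi_Q\le1$ and $\|1_Q-\psi_Q\|^2\le\ell^{d+1}$. Define
\[
f_\alpha=\ell^{-d/2}\psi_Q\,(e^{2\pi i\xi\cdot x}-m_\alpha),\qquad m_\alpha=\hat\psi_Q(-\xi)/\hat\psi_Q(0).
\]
This function has mean zero, and $m_\alpha$ decays faster than every power of $|\xi|$.

Outside the ball $B(\xi,|\xi|^{1/2})$, the $L^2$ norm of $\hat f_\alpha$ decays faster than every power of $|\xi|$. So does the supremum of $|\nabla\hat f_\alpha|$ over $B(0,1)$. As $\hat f_\alpha(0)=0$ and $|\xi'|^2p(\xi')^2$ is locally integrable, the singularity of $p$ contributes a negligible amount. On $B(\xi,|\xi|^{1/2})$ we have $p/p(\xi)=1+o(1)$. Hence, uniformly in $\alpha$ as $\delta\to0$,
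\[
\|Sf_\alpha/p(\xi)-Jf_\alpha\|=\|p(D)f_\alpha/p(\xi)-f_\alpha\|=o(1).
\]
The same localization shows that all but $o(1)$ of the mass of $Jf_\alpha$, and thus of $Sf_\alpha/p(\xi)$, lies on directions $a=\pm\xi^\circ+O(|\xi|^{-1/2})$. In addition, $Sf_\alpha$ is supported where $|b-a\cdot x_Q|\le\sqrt d\,\ell$. The density $\rho$ is even, and on compact sets it is uniformly continuous and bounded away from zero. So there is $\theta=\theta(\ell)$, tending to $0$ with $\ell$, such that for all small $\delta$ and all $\alpha$,
\begin{equation}\label{eq:close}
\|f_\alpha-e_\alpha\|\le\theta,\qquad
\|\sigma_\alpha^{-1/2}\sqrt\rho\,Sf_\alpha-Je_\alpha\|\le\theta .
\end{equation}

\emph{Step 3: counting.} Let $\mathcal I$ be the set of $\alpha$ with $\sigma_\alpha>\bigl(\frac{1+\eta}{1-\eta}\bigr)^2\delta$. Counting lattice points gives
\[
\lim_{\delta\to0}\delta^s|\mathcal I|=
\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{2s}\frac1d\Bigl(\frac2{\pi^2}\Bigr)^s
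\sum_{Q\subset\Omega}\ell^d\int_{\Sph}\rho(a,a\cdot x_Q)^s\dd a .
\]
By \eqref{eq:fubini}, this tends to $(\frac{1-\eta}{1+\eta})^{2s}c(\rho)$ as $\ell\to0$.

Each family of errors in \eqref{eq:close} defines an operator on $\mathbb C^{\mathcal I}$ with squared Hilbert--Schmidt norm at most $\theta^2|\mathcal I|$. Such an operator has norm at most $\eta$ on a subspace of codimension at most $\theta^2\eta^{-2}|\mathcal I|$. Thus, for all $z$ in a subspace of codimension at most $2\theta^2\eta^{-2}|\mathcal I|$, the function $f=\sum z_\alpha f_\alpha$ satisfies
\[
\|f\|\le(1+\eta)|z|,\qquad
\|\sqrt\rho\,Sf\|^2\ge(1-\eta)^2\sum\sigma_\alpha|z_\alpha|^2 .
\]
For $z\ne0$ this gives $\langle T_\rho f,f\rangle>\delta\|f\|^2$. By the min-max principle, $r_\delta(T_\rho)\ge(1-2\theta^2\eta^{-2})|\mathcal I|$. Letting $\delta$, $\ell$ and $\eta$ tend to $0$ in this order proves \eqref{eq:lower}.
\end{proof}

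\subsection{Finite Width and Deeper Layers}

We pass to $n$ neurons by a Hilbert--Schmidt comparison, as in Koltchinskii and Gin\'e \cite{KG}. Removing the low frequencies first makes the comparison valid whenever the rank is $o(n)$.

\begin{lemma}\label{lem:sample}
For each $n$, let $g,g_1,\dots,g_n\in L^2(\Omega)$ be independent and identically distributed conditionally on a $\sigma$-field $\mathcal F$. Assume that $\E\|g-\Pi_\ell g\|^4\le C(\ell+1/n)^2$ for $0<\ell\le1$. If $1\ll N^d\ll n$, then
\[
\E\Bigl|\bar r_\delta\Bigl(\frac1n\sum_jg_j\otimes g_j\Bigr)-\bar r_\delta\bigl(\E[g\otimes g\mid\mathcal F]\bigr)\Bigr|=o(N^d).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\widehat T$ and $T$ be the compressions of the two operators to the kernel of $\Pi_{1/(\eta N)}$. Compression changes each $\bar r_\delta$ by at most $C\eta^dN^d$. Conditional independence gives
\[
\E\|\widehat T-T\|_{\rm HS}^2\le\frac1n\E\|g-\Pi_{1/(\eta N)}g\|^4\le\frac C{\eta^2N^2n}.
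\]
Let $m\le C(N/\eta)^d$ be the rank of $\Pi_{\eta/N}$. By the Hoffman--Wielandt and Cauchy--Schwarz inequalities, the first $m$ eigenvalues contribute at most $\sqrt m\,\|\widehat T-T\|_{\rm HS}/\delta$ to $|\bar r_\delta(\widehat T)-\bar r_\delta(T)|$. Compression does not increase eigenvalues. So for each operator, the expected sum of the remaining eigenvalues is at most $\E\|g-\Pi_{\eta/N}g\|^2\le C(\eta/N+1/n)$. As $1/\delta=N^{d+1}$, the total expected difference is at most
\[
CN^d\bigl(\eta^d+\eta^{-1-d/2}\sqrt{N^d/n}+\eta+N/n\bigr).
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Depth enters through the signal propagation constants of Poole et al.\ \cite{Poole}. For $v>0$ and a standard normal variable $G$, put
\[
q_1=1,\qquad q_{l+1}=\E\tanh^2(\sqrt{vq_l}\,G),\qquad
\chi_l=v\,\E\bigl[\tanh'(\sqrt{vq_l}\,G)^2\bigr].
\]
Let $\Gamma_l=\chi_1\cdots\chi_{l-1}$, with $\Gamma_1=1$.

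\begin{theorem}\label{thm:law}
Fix $L$, $v>0$ and a bounded hyperplane density $\rho$. Let the first layer consist of $n$ neurons \eqref{eq:neuron} with common slope $\gamma$ and with $(a,b)$ drawn independently from $\rho$. For $l\ge1$, let $b_l=0$ and let the entries of the matrices $W_l$ be independent $\mathcal N(0,v/n)$ variables, independent of the first layer. Suppose that $n\to\infty$ with
\begin{equation}\label{eq:regime}
n^{-1/d}\ll\epsilon\ll n,\qquad \gamma\gg(n/\epsilon)^{1/(d+1)} .
\end{equation}
Then, for $1\le l\le L$,
\[
\frac{r_\epsilon(M_l)}{(n/\epsilon)^s}\to\Gamma_l^{\,s}c(\rho),\qquad
\frac{\bar r_\epsilon(M_l)}{(n/\epsilon)^s}\to(d+1)\Gamma_l^{\,s}c(\rho)
\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:regime} says that $1\ll N^d\ll n$ and $\gamma\gg N$. It is preserved when $\epsilon$ is multiplied by a constant, so by Lemma \ref{lem:tools}(iv) we only need the second limit. We prove it by induction on $l$, for all domains at once.

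\emph{Step 1: the first layer.} A neuron $g$ satisfies $\|g-h_{a,b}\|^2\le C/\gamma$. Hence $\bar r_\delta(T[g-h_{a,b}])\le C/(\gamma\delta)=o(N^d)$. By Lemma \ref{lem:tools}(iii) and Theorem \ref{thm:weyl}, $\delta^s\bar r_\delta(T[g])\to(d+1)c(\rho)$. Lemma \ref{lem:sample} applies by \eqref{eq:cubes}, and the case $l=1$ follows.

\emph{Step 2: norms and increments.} Given $y_l$, the neurons of the next layer are independent copies of $g=\tanh Z$, where $Z=w\cdot y_l$ and $w\sim\mathcal N(0,\frac vnI)$. Since $\gamma\to\infty$, the law of large numbers, applied layer by layer, gives
\begin{equation}\label{eq:q}
|y_l(x)|^2/n\to q_l\quad\text{in probability, for each }x\in\R^d .
\end{equation}
Put $D_l=|y_l(x)-y_l(x')|^2/n$. For a first-layer neuron $\phi$ we have $\int|\phi(x)-\phi(x')|\dd b\le2|x-x'|$. As $\rho$ is bounded, the variable $X=|\phi(x)-\phi(x')|^2\le4$ has $\E X\le C|x-x'|$. Moreover $\E D_1^2\le(\E X)^2+4\E X/n$. For later layers, $\E D_{l+1}^2\le\E|Z(x)-Z(x')|^4=3v^2\E D_l^2$. So in each layer
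\begin{equation}\label{eq:incr}
\E|Z(x)-Z(x')|^4\le C(|x-x'|+1/n)^2 .
\end{equation}
Comparing $g$ with its values at the cube centers, we see that $g$ satisfies the hypothesis of Lemma \ref{lem:sample}. From now on, $T[\cdot]$ and $\E'$ refer to expectation given $y_l$. It remains to prove that
\begin{equation}\label{eq:goal}
\delta^s\bar r_\delta(T[g])\to(d+1)(\Gamma_l\chi_l)^sc(\rho)\quad\text{in probability.}
\end{equation}

\emph{Step 3: local linearization.} Fix a grid of side $\ell$, and let $m$ be the number of its cubes that meet $\Omega$. Define
\[
\varphi=\sum_Q\tanh'(Z(x_Q))\,1_Q,\qquad e=g-\varphi Z .
\]
Since $|\tanh''|\le1$, for $x,x'\in Q$ we have
\[
|e(x)-e(x')|\le|Z(x)-Z(x')|\,\bigl(|Z(x)-Z(x_Q)|+|Z(x')-Z(x_Q)|\bigr).
\]
By \eqref{eq:incr}, the mean square of this increment is at most $C\ell(|x-x'|+1/n)$ when $n\ge1/\ell$. Subdivide each $Q$ into cubes of side $\ell'$, chosen within a factor $2$ of $(\delta/\ell)^{1/(d+1)}$. For large $n$ this is possible and $\ell'\ge1/n$. Lemma \ref{lem:tools}(i) gives
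\begin{equation}\label{eq:rem}
\E\,\bar r_\delta(T[e])\le C(\ell')^{-d}+C\ell\ell'/\delta\le C\ell^s\delta^{-s}.
\end{equation}

Write $w=w^0+w^\perp$, where $w^0$ is the projection of $w$ onto the span of the $m$ vectors $y_l(x_Q)$. Split $Z=Z^0+Z^\perp$ accordingly. Given $y_l$, the function $\varphi$ depends only on $w^0$, so it is independent of $Z^\perp$. The function $\varphi Z^0$ lies in a space of dimension at most $m^2$ determined by $y_l$, and hence
\begin{equation}\label{eq:fin}
\bar r_\delta(T[\varphi Z^0])\le m^2 .
\end{equation}
Put $T^\perp=T[Z^\perp]/v$. Since $T[Z]=vT_l$, the difference $T_l-T^\perp$ is positive and has rank at most $m$.

\emph{Step 4: the main term.} Regard functions as multiplication operators, and put
\[
\tilde\varphi=\varphi/(\E'\varphi^2)^{1/2},\qquad \Phi(T)=\E'[\tilde\varphi\,T\tilde\varphi],\qquad \Delta=(v\E'\varphi^2)^{1/2}.
\]
Independence gives $T[\varphi Z^\perp]=\Delta\Phi(T^\perp)\Delta$. By \eqref{eq:q}, each of the $m$ values of $\Delta^2$ tends to $\chi_l$ in probability. Thus the eigenvalues of $T[\varphi Z^\perp]$ are those of $\Phi(T^\perp)$, multiplied by factors that converge uniformly to $\chi_l$.

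The map $\Phi$ preserves positivity, the identity, the trace and each diagonal block $1_QT1_Q$. It also satisfies $\tr(X\Phi(T))=\tr(\Phi(X)T)$. We claim that
\begin{equation}\label{eq:sandwich}
\bar r_t(T)\le\bar r_t(\Phi(T))\le\sum_Q\bar r_t(1_QT1_Q).
\end{equation}
For the first inequality, let $P$ be optimal for $\Phi(T)$ in Lemma \ref{lem:tools}(i). Then $\Phi(P)$ is admissible for $T$ and gives the same value. For the second, take the direct sum of the optimal projections of the diagonal blocks.

Apply \eqref{eq:sandwich} with $T=T^\perp$ and $t=\delta/\chi_l$. Replacing $T^\perp$ by $T_l$ changes the two outer terms by at most $m^2$. The induction hypothesis applies to $\Omega$ and to each $\Omega\cap Q$. By \eqref{eq:fubini}, the rank constants of the domains $\Omega\cap Q$ add up to that of $\Omega$. Hence both outer terms, multiplied by $\delta^s$, tend to $(d+1)(\Gamma_l\chi_l)^sc(\rho)$, and so does $\delta^s\bar r_\delta(T[\varphi Z^\perp])$.

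Finally, $g=\varphi Z^\perp+\varphi Z^0+e$. Combine Lemma \ref{lem:tools}(iii) with \eqref{eq:rem}, \eqref{eq:fin} and Markov's inequality. Letting $n\to\infty$ and then $\ell\to0$ gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
Slopes of order $n^{1/d}$ satisfy \eqref{eq:regime} throughout the stated range of $\epsilon$. Gaussian Xavier initialization \cite{GB} of the later layers has $v=1$, so $\chi_l<1$. In this regime the initial $\epsilon$-rank therefore decreases from each layer to the next, provided $c(\rho)>0$. The growth with depth reported in \cite{YZZ}, which motivated pre-training the first layer only, was observed along training and does not hold for this initialization.
\end{remark}

\section{Pre-training Strategies that Approach the Limit}\label{sec:strategy}

\subsection{Optimal Sampling of Hyperplanes}

By Theorem \ref{thm:law} and \eqref{eq:holder}, the bounded density $\rho_*$ is the unique best choice for every hidden layer. A density $\rho$ achieves the fraction $c(\rho)/c_*$ of its $\epsilon$-rank. Comparison with Theorem \ref{thm:ceiling} shows more: sampling from $\rho_*$ asymptotically maximizes $\bar r_\epsilon(M_1)$ among all first layers, random or not.

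Section volumes are expensive to compute, and the following rule avoids them. \emph{For each neuron, draw $d$ independent uniform points of $\Omega$ and use the hyperplane through them, with a random orientation.} Denote the resulting density by $\rho_{\rm pts}$.

Its analysis uses one result of convex geometry. For a convex body $\Sigma\subset\R^k$, let $\mathsf m(\Sigma)$ be the expected volume of the simplex spanned by $k+1$ independent uniform points of $\Sigma$, divided by the volume of $\Sigma$. This is an affine invariant. It is classical that $\sqrt k\,\mathsf m(\Sigma)^{1/k}$ is comparable, with absolute constants, to the isotropic constant of $\Sigma$, and that the latter has an absolute lower bound \cite[Chapters 2 and 3]{BGVV}. The solution of the slicing problem by Klartag and Lehec \cite{KL} gives an absolute upper bound. Together these facts yield the following lemma.

\begin{lemma}[\cite{BGVV,KL}]\label{lem:slicing}
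There is an absolute constant $C_0\ge1$ such that $C_0^{-1}\le\sqrt k\,\mathsf m(\Sigma)^{1/k}\le C_0$ for every $k\ge1$ and every convex body $\Sigma\subset\R^k$.
\end{lemma}

\begin{theorem}\label{thm:sampling}
\begin{itemize}
\item[(i)] If $\Omega$ is a convex planar domain or an ellipsoid, then $\rho_{\rm pts}=\rho_*$.
\item[(ii)] For every convex domain, $\rho_{\rm pts}$ is bounded and $c(\rho_{\rm pts})\ge C_0^{-2}c_*$.
\item[(iii)] For every domain $\Omega\subset B(0,R)$, we have $c(\rho_{\rm UDI})<c_*$ and $c(\rho_{\rm UDI})\le3c_*/\sqrt d$.
\end{itemize}
\end{theorem}

\begin{proof}
The affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW} states that, for measurable $F\ge0$,
\begin{equation}\label{eq:BP}
\int_{(\R^d)^d}F=\frac{(d-1)!}2\int_\cP\int_{(H_{a,b})^d}F\,\operatorname{vol}_{d-1}[x_1,\dots,x_d]\dd x_1\cdots\mathrm{d}x_d\dd a\dd b ,
\end{equation}
where the brackets denote the convex hull. For convex $\Omega$, it follows that $\rho_{\rm pts}$ is proportional to the bounded function $A^{d+1}\mathsf m$, where $\mathsf m=\mathsf m(\Omega\cap H_{a,b})$. In case (i) all nonempty sections are affinely equivalent, so $\mathsf m$ is constant.

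For (ii), let $\E_*$ denote expectation under $\rho_*$. Since $\mathsf m^s\ge\mathsf m/(\sup\mathsf m)^{1-s}$, Lemma \ref{lem:slicing} with $k=d-1$ gives
\[
\frac{c(\rho_{\rm pts})}{c_*}=\frac{\E_*\mathsf m^s}{(\E_*\mathsf m)^s}
\ge\Bigl(\frac{\E_*\mathsf m}{\sup\mathsf m}\Bigr)^{\frac1{d+1}}
\ge C_0^{-\frac{2(d-1)}{d+1}}\ge C_0^{-2}.
\]

For (iii), note that $A(a,b)\to0$ as $|b|\to R$, so $\rho_{\rm UDI}\ne\rho_*$. With $\E_u$ denoting expectation under $\rho_{\rm UDI}$,
\begin{equation}\label{eq:udi}
\frac{c(\rho_{\rm UDI})}{c_*}=\frac{\E_uA}{(\E_uA^{d+1})^{1/(d+1)}},\qquad \E_uA=\frac{|\Omega|}{2R}.
\end{equation}
By \eqref{eq:fubini}, the probability measure proportional to $A\dd a\dd b$ is the law of $(a,a\cdot x)$, where $a\in\Sph$ and $x\in\Omega$ are independent and uniform. Under it, $b^2$ has mean at most $R^2/d$. So the set $\{|b|\le2R/\sqrt d\}$ carries at least $3/4$ of this measure. Under $\rho_{\rm UDI}$ the same set has probability at most $2/\sqrt d$. H\"older's inequality gives
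\[
\tfrac34\E_uA\le(\E_uA^{d+1})^{1/(d+1)}(2/\sqrt d)^s .
\]
Finally $\sqrt d/2\le1+d/8\le(9/8)^{d+1}$, so $\frac43(2/\sqrt d)^s\le\frac43\cdot\frac98\cdot\frac2{\sqrt d}=\frac3{\sqrt d}$.
\end{proof}

\subsection{Selecting $\epsilon$-linearly Independent Neurons}

Even the best density leaves a factor $d+1$ between $r_\epsilon$ and the bound of Theorem \ref{thm:ceiling}, because much of the spectrum lies below $\epsilon$. When the tolerance is known in advance and $d$ is large, nearly all of this factor can be recovered. We select fewer neurons with a large smallest eigenvalue and repeat each of them. The selection uses the restricted invertibility theorem of Marcus, Spielman and Srivastava.

\begin{lemma}[\cite{MSS}]\label{lem:MSS}
Let $u_1,\dots,u_p$ be vectors in a real Hilbert space, not all zero. Put $T=\frac1p\sum u_i\otimes u_i$ and $\nu=(\tr T)^2/\tr(T^2)$. For every positive integer $m\le\nu$, some $m$ of these vectors have a Gram matrix whose smallest eigenvalue is at least $(1-\sqrt{m/\nu})^2\tr T$.
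\end{lemma}

Define
\[
\kappa_d=\frac{d^s}{d+1}\Bigl(1-\frac1{\sqrt{d(d+2)}}\Bigr)^{2s}.
\]
Then $\kappa_d=1-O(d^{-1}\log d)$. Also $\kappa_d>1/4$ for all $d\ge2$: we have $\kappa_2>0.29$, and $\kappa_d\ge\frac34\cdot4^{-1/5}(1-15^{-1/2})^2>0.3$ for $d\ge3$.

Let $\Lambda_m$ be the supremum of the smallest Gram eigenvalue over all families of $m$ first-layer neurons. In the terminology of \cite{YZZ}, there are $m$ such neurons that are $\epsilon$-linearly independent exactly when $\epsilon<\Lambda_m$.

\begin{theorem}\label{thm:select}
\begin{itemize}
\item[(i)] As $m\to\infty$,
\[
\kappa_d^{1/s}-o(1)\le\frac{\Lambda_m}{((d+1)c_*)^{1/s}\,m^{-1/d}}\le1+o(1).
\]
\item[(ii)] As $n\to\infty$ with $n^{-1/d}\ll\epsilon\ll n$,
\[
\kappa_d-o(1)\le\frac{\max_{W_0,b_0}r_\epsilon(M_1)}{(d+1)\,c_*\,(n/\epsilon)^s}\le1+o(1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (ii) is Theorem \ref{thm:ceiling}. If $\epsilon<\Lambda_m$, then $\epsilon<|\Omega|$, and the same theorem with $n=m$ gives $m\le(d+1+o(1))c_*(m/\epsilon)^s$. This is the upper bound in (i).

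By Theorem \ref{thm:weyl}, the eigenvalues of $T_{\rho_*}$ satisfy $\lambda_j\sim(c_*/j)^{1+1/d}$. Let $P$ be the projection onto its first $m$ eigenvectors. Put $u=(I-P)h_{a,b}$, with $(a,b)$ drawn from $\rho_*$. Then
\[
\tr T[u]=\sum_{j>m}\lambda_j\sim d\,c_*^{1/s}m^{-1/d},\qquad
\tr\bigl(T[u]^2\bigr)=\sum_{j>m}\lambda_j^2\sim\frac d{d+2}\,c_*^{2/s}m^{-1-2/d}.
\]
The corresponding ratio $\nu$ is asymptotic to $d(d+2)m$. For fixed $m$, take $p$ independent copies of $u$. As $p\to\infty$, the two traces of their empirical operator converge almost surely to those above. Lemma \ref{lem:MSS} therefore provides $m$ copies whose Gram matrix has smallest eigenvalue at least
\[
(1-o(1))\Bigl(1-\frac1{\sqrt{d(d+2)}}\Bigr)^2d\,c_*^{1/s}m^{-1/d}
=(1-o(1))\bigl(\kappa_d(d+1)c_*\bigr)^{1/s}m^{-1/d}.
\]
The Gram matrix of the corresponding functions $h_{a,b}$ dominates that of their projections. These functions are $L^2$ limits of tanh neurons as the slope tends to infinity. This proves (i).

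For the lower bound in (ii), fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)\kappa_d(d+1)c_*(n/\epsilon)^s\rfloor$. Then $1\ll m\ll n$. Take $m$ neurons as in (i), repeat each $\lfloor n/m\rfloor$ times, and choose the remaining neurons arbitrarily. By monotonicity of the eigenvalues of $T_1$, the matrix $M_1$ has $m$ eigenvalues that are at least
\[
(1-o(1))\,n\Bigl(\frac{\kappa_d(d+1)c_*}m\Bigr)^{1/s}\ge(1-o(1))(1-\eta)^{-1/s}\epsilon .
\]
This exceeds $\epsilon$ for large $n$. Let $\eta\to0$.
\end{proof}

\subsection{Examples}

In both examples we assume \eqref{eq:regime} for the sampled layers.

\begin{example}[The square]
For a convex planar domain, \eqref{eq:BP} gives $\int_\cP A^3=6|\Omega|^2$. By \eqref{eq:cstar} and \eqref{eq:udi},
\[
c_*=\Bigl(\frac{3|\Omega|^2}{\pi^4}\Bigr)^{1/3},\qquad
\frac{c(\rho_{\rm UDI})}{c_*}=\Bigl(\frac{\pi|\Omega|}{12R^2}\Bigr)^{1/3}.
\]
So the optimal constant depends only on the area, while UDI deteriorates on elongated domains. Take $\Omega=(-1,1)^2$, the domain of the two-dimensional fitting experiment in \cite{YZZ}, and $R=\sqrt2$. In units of $(n/\epsilon)^{2/3}$, the first layer has asymptotic $\epsilon$-rank $2/\pi\approx0.637$ under UDI. Lines through two random points give $(48/\pi^4)^{1/3}\approx0.790$. This gain of $24\%$ is the same in every hidden layer. No first layer exceeds $3c_*\approx2.37$.
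\end{example}

\begin{example}[The cube]
Let $\Omega=(-1,1)^d$ and $R=\sqrt d$. Ball's theorem \cite{Ball} gives $A\le\sqrt2\cdot2^{d-1}$. Together with \eqref{eq:udi} and Theorem \ref{thm:sampling}, this yields
\[
\frac1{\sqrt{2d}}\le\frac{c(\rho_{\rm UDI})}{c_*}\le\frac3{\sqrt d}.
\]
Hyperplanes through $d$ random points thus improve on UDI by a factor of order $\sqrt d$ in every hidden layer. By Theorem \ref{thm:select}, the ratio of the largest first-layer $\epsilon$-rank to that of UDI lies asymptotically between $(d+1)\sqrt d/12$ and $(d+1)\sqrt{2d}$.
\end{example}

\section{Concluding Remarks}

For wide tanh networks with $n^{-1/d}\ll\epsilon\ll n$, UDI with steep neurons already attains the largest order of $\epsilon$-rank available to a first layer, namely $(n/\epsilon)^{d/(d+1)}$. Only the constant can be improved. On the cube, a better density gains a factor of order $\sqrt d$. Selecting and repeating neurons gains a further factor of order $d$ in the first layer, and no choice of weights gains more.

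Three limitations should be noted. First, for fixed $d$ the largest first-layer $\epsilon$-rank is determined only up to the factor $\kappa_d$, although the leading term of the largest averaged $\epsilon$-rank is exact. In deeper layers we have the exact constant for independent sampling, but only the bound of Theorem \ref{thm:depth} for arbitrary weights. Second, the constants are obtained in the limit of large width at fixed dimension. At the small widths and tolerances of the experiments in \cite{YZZ}, the leading term of our upper bound exceeds $n$, so there is no conflict with those experiments. Third, the comparison of strategies concerns the $\epsilon$-rank at initialization. We have not proved that a larger constant shortens the training of all layers.

\end{document}
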